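# The Effective Dimension of Norm-Bounded Sparse-Input Tanh Networks of Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for neural networks in high dimensions usually either grow with the number of hidden nodes or decay at the slow rate $n^{-1/2}$. We show that neither is necessary for sparse-input networks. These are tanh networks on $[-1,1]^p$ that use at most $s$ features, with a fixed sparse group lasso bound on the first layer and a fixed Euclidean bound on the other parameters. Consider regression with Gaussian noise, $s=n^{o(1)}$, and a fixed number $L$ of hidden layers of arbitrary widths. Under every design, constrained least squares has estimation error of order $\{N+s\log(ep/s)\}/n$, where
$$\log N\sim(\kappa\log s)^{1/(L+1)}(L^{-1}\log n)^{L/(L+1)}.$$
Here $\kappa=1$ for the group lasso, and $\kappa=1/2$ when a lasso term is present. We prove a matching minimax lower bound under the uniform design when $s$ outgrows every power of $\log n$ and $s^2\log(ep/s)\le n$. If the depth is also unrestricted, the same statements hold with $\log N\asymp\log n/\log(\log n/\log s)$. For one hidden layer with a lasso term and $n$ polynomial in $s$, we find the minimax rate at every width up to a logarithmic factor, again when $s^2\log(ep/s)\le n$.

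## 1 Introduction

When a response depends on a few of many features through unknown interactions, it is natural to fit a neural network whose first layer discards most inputs. Feng and Simon (2017) proposed such sparse-input neural networks (SPINN), with a sparse group lasso penalty on the first layer and a Euclidean bound on the remaining parameters. For $s$ relevant features out of $p$ and $m_1$ nodes in the first hidden layer, they bounded the excess loss by roughly $m_1^{5/2}s^{5/2}\log p/n$. The bound assumes identifiability and local strong convexity, and its other factors grow with the width and depth. In their simulations, however, added nodes hardly changed the error. They asked for better exponents on $m_1$ and $s$, and also how sparsity penalties in the upper layers would affect accuracy.

These questions concern the size of the model. A norm ball of networks with arbitrarily many nodes is infinite-dimensional, and we would like to know how many of its dimensions can be seen from $n$ observations. Counting parameters gives no answer, and the usual norm-based bounds give about $\sqrt n$.

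We show that the answer is $n^{o(1)}$ whenever $s=n^{o(1)}$ and the norm bounds are fixed. For $L$ hidden layers, the effective dimension is at most
$$\exp\Big\{(1+o(1))\,(\kappa\log s)^{\frac1{L+1}}\Big(\frac{\log n}{L}\Big)^{\frac L{L+1}}\Big\}.$$
This formula is exact, including $\kappa$, under the uniform design when $s$ outgrows every power of $\log n$. In that range it exceeds every polynomial in $s$ and $\log n$, and each added layer increases it superpolynomially. Each hidden layer that carries a lasso bound instead of a Euclidean bound halves $\kappa$. We also find the order of the exponent when all depths are allowed at once.

The rates follow from sharp asymptotics for the logarithm of the metric entropy, which at fixed depth also cover ordinary weight decay and activations such as GELU and SiLU. No identifiability or curvature condition is needed. Our estimators enforce sparsity by a constraint and are not computationally efficient. We make no claim about the penalized form of SPINN.

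Section 2 defines the network classes, and Section 3 reviews earlier work. Section 4 states the results, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Sparse-input neural networks of unlimited width

A network with activation $\psi$ and $L$ hidden layers of widths $m_1,\dots,m_L$ computes
$$z_0=x\in[-1,1]^p,\qquad z_a=\psi(\theta_az_{a-1}+t_a)\quad(1\le a\le L),\qquad f(x)=\theta_{L+1}z_L+t_{L+1}.$$
Matrix norms $\|\cdot\|_r$ are entrywise. Fix $\alpha\in[0,1]$, and let $\Omega_\alpha(v)=(1-\alpha)\|v\|_1+\alpha\|v\|_2$ be the sparse group lasso. For $2\le s\le p$, the first layer must satisfy
$$\#\{j:\theta_{1,\cdot,j}\ne0\}\le s,\qquad\sum_{j=1}^p\Omega_\alpha(\theta_{1,\cdot,j})\le K.\tag{1}$$

Fix $r_2,\dots,r_L\in[1,2]$ and put $r_{L+1}=2$. Let $\mathcal F_L(s,p,K)$ contain the networks with $L$ hidden layers, **of any widths**, that satisfy (1) and
$$\|\theta_a\|_{r_a}\le K\quad(2\le a\le L+1),\qquad\|t_a\|_2\le K\quad(1\le a\le L+1).$$
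Taking every $r_a=2$ gives the upper-layer constraint of SPINN, up to a change in $K$. Taking $r_a=1$ puts a lasso bound on layer $a$. For the first layer, we set $r_1=1$ if $\alpha<1$ and $r_1=2$ if $\alpha=1$.

Let $\mathcal F_\infty(s,p,K)$ contain the networks **of any depth and any widths** that satisfy (1) and whose other parameters, taken together, have Euclidean norm at most $K$. This is the constraint of Feng and Simon (2017) with the architecture left free.

Given a class $\mathcal G$, a *least squares estimator* is any $\hat f\in\mathcal G$ whose mean squared training error is within $1/n$ of the infimum over $\mathcal G$.

## 3 Related Work

Bartlett (1998) showed that the size of the weights can replace the number of weights in generalization bounds. Later results of this type include Bach (2017), Golowich et al. (2018), Barron and Klusowski (2019), Taheri et al. (2021) and Vardi et al. (2022). Their estimation errors decay like $n^{-1/2}$. For ReLU networks this is nearly the truth: with one hidden layer, weight decay and fixed $s$, the minimax rate is $n^{-(s+3)/(2s+3)}$ up to logarithms (Parhi and Nowak, 2023). Analytic activations behave differently, because a node with small weights is almost a polynomial.

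For fixed $s$, analyticity alone gives entropy of order $\log^{s+1}(1/\epsilon)$ (Kolmogorov and Tikhomirov, 1959). Polynomial approximation also underlies the compression results of Wang et al. (2025) and the approximation limits of Attali (2026). However, the polynomials of degree $\log n$ have dimension exceeding every power of $n$ once $s/\log n\to\infty$. Counting them gives nothing in the range where our formula is exact.

Suzuki et al. (2020) derive compression and generalization bounds from an *assumed* near low-rank structure in the hidden layers. We prove that norm bounds force such a structure and determine its rate. Our expansion of a node into products of approximation increments is related to the method of Cohen and DeVore (2016) for Kolmogorov widths under holomorphic maps. Our lower bounds use the multiplication gadget of Lin et al. (2017), arranged in trees as in Rolnick and Tegmark (2018). To our knowledge, the resulting entropy formula is new at every depth.

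## 4 Theoretical Guarantees

### 4.1 Problem Setup and Notation

We observe $n$ independent copies of $(X,Y)$, where $Y=f^*(X)+\xi$ and the noise $\xi\sim N(0,1)$ is independent of $X$. The design $\mathbb P$ is the law of $X$ on $[-1,1]^p$. Write $\|\cdot\|_{\mathbb P}$ for its $L_2$ norm, $\|\cdot\|_U$ for the $L_2$ norm under the uniform design, and $\|\cdot\|_\infty$ for the supremum norm. The entropy $H(\epsilon,\mathcal G,\|\cdot\|)$ is the logarithm of the $\epsilon$-covering number.

The following condition is assumed throughout.

**Condition 1.** The activation is smooth, with $\psi(0)=0$ and $\psi'(0)\ne0$. There is a constant $c\ge1$ such that $\sup_u|\psi^{(d)}(u)|\le d!\,c^d$ for all $d\ge1$. Moreover, of any two consecutive positive integers, at least one, $d$, satisfies $|\psi^{(d)}(0)|\ge c^{-d}$.

We call such integers $d$ *admissible*. The condition holds for tanh with $c=2$, because $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$ and its odd derivatives at zero are nonzero integers. It also holds for GELU and SiLU, whose first derivatives are bounded on a complex strip and for which even $d$ are admissible.

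We measure accuracy on the scale $\epsilon=s^{-A}$ and define
$$\Phi_a(A)=(r_1\cdots r_a)^{1/(a+1)}(A/a)^{a/(a+1)}.$$

### 4.2 Results

Our main result gives the entropy at each depth.

**Theorem 1.** *Fix $L$ and $B>0$. Let $\mathcal F=\mathcal F_L(s,s,K)$ with $s^{-B}\le K\le s^B$, and let $A\to\infty$.*

*(a) Uniformly in $s\ge2$ and $K$,*
$$H(s^{-A},\mathcal F,\|\cdot\|_\infty)\le s^{(1+o(1))\Phi_L(A)}.$$
*Every $f\in\mathcal F$ is uniformly within $s^{-A}$ of a network, with unconstrained weights, whose widths satisfy $m_a\le s^{(1+o(1))\Phi_a(A)}$.*

*(b) If also $\log A=o(\log s)$, then $\mathcal F$ contains the centered $\|\cdot\|_U$-ball of radius $2s^{-A}$ in a linear space of dimension $s^{(1-o(1))\Phi_L(A)}$. Consequently, for $\epsilon=s^{-A}$ and in both $\|\cdot\|_U$ and $\|\cdot\|_\infty$,*
$$\log H(\epsilon,\mathcal F)\sim(r_1\cdots r_L\log s)^{\frac1{L+1}}\Big(\frac{\log(1/\epsilon)}L\Big)^{\frac L{L+1}}.$$

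The formula can be read as follows. Suppose layer $a$ multiplies $d_a$ outputs of the previous layer, so that it computes all interactions of order $q_a=d_1\cdots d_a$. It needs about $s^{q_a}$ nodes, so its weights must be about $s^{-q_a/r_a}$. The final interactions then have amplitude $s^{-q_L\sum_ad_a/r_a}$. The largest order $q_L$ that keeps this amplitude above $s^{-A}$ is $\Phi_L(A)$. Part (a) says that no use of the weights does better.

A Euclidean bound on $\theta_1$ differs from the group lasso bound by a factor of at most $\sqrt s$. Theorem 1 therefore covers weight decay in all layers. It also separates every depth from the next.

**Corollary 1.** *Let $\alpha=1$ and every $r_a=2$. For each $L$ and $B$ there is an $A$ such that, for all large $s$, some member of $\mathcal F_{L+1}(s,s,1)$ has $\|\cdot\|_U$-distance greater than $s^{-A}$ from $\mathcal F_L(s,s,s^B)$.*

Parkinson et al. (2024) separate one hidden layer from two for norm-bounded ReLU networks. Corollary 1 holds at all depths, although only at an accuracy that depends on $B$.

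Next we remove the restriction on depth.

**Theorem 2.** *Fix $K>0$ and let $\mathcal F=\mathcal F_\infty(s,s,K)$. There are constants $c_1,c_2,A_0>0$ such that, for all $s\ge2$ and $A\ge A_0$,*
$$H(s^{-A},\mathcal F,\|\cdot\|_\infty)\le s^{c_2A/\log A}.$$
*If also $A\le\sqrt s$, then $\mathcal F$ contains the centered $\|\cdot\|_U$-ball of radius $2s^{-A}$ in a linear space of dimension at least $s^{c_1A/\log A}$.*

These two theorems determine the prediction error.

**Theorem 3.** *Fix $K,F>0$. Let $\mathcal F$ be $\mathcal F_L(s,p,K)$ with $L$ fixed, or $\mathcal F_\infty(s,p,K)$. Let $n\to\infty$ with $\log s=o(\log n)$. There are sequences $N^+$ and $N^-$ with*
$$\log N^\pm\sim(r_1\cdots r_L\log s)^{\frac1{L+1}}\Big(\frac{\log n}{2L}\Big)^{\frac L{L+1}}\ \text{ for }\mathcal F_L,\qquad\log N^\pm\asymp\frac{\log n}{\log(\log n/\log s)}\ \text{ for }\mathcal F_\infty,$$
*and a constant $C$, such that the following hold for large $n$.*

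*(a) For every design, every $f^*$ with $\|f^*\|_\infty\le F$, and every nonempty $\mathcal G\subseteq\mathcal F$, least squares over $\mathcal G$ satisfies*
$$\mathbb E\|\hat f-f^*\|_{\mathbb P}^2\le C\inf_{f\in\mathcal G}\|f-f^*\|_{\mathbb P}^2+C\,\frac{N^++s\log(ep/s)}n.$$

*(b) Suppose the design is uniform, $\log s/\log\log n\to\infty$ and $s^2\log(ep/s)\le n$. Then every estimator satisfies*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_U^2\ge\frac{N^-+s\log(ep/s)}{Cn}.$$

This is the formula of the Introduction with $\kappa=\prod_{a\le L}(r_a/2)$. In part (a), $\mathcal G$ may consist of the networks with any chosen widths. If $\log p=n^{o(1)}$, the estimation error is then $n^{-1+o(1)}$ however large those widths are. Part (b) shows that no estimator admits a width-free bound of the form $(s\log np)^C/n$, even with one hidden layer.

Finally, for one hidden layer we can follow the rate through all widths when $s$ is a power of $n$. Let $\tau_d=2d+1$ for odd $d$ and $\tau_d=2d+2$ for even $d$. Define
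$$\bar m=\max_{d\ge2}\ \min\{s^{d-1},\,(n/s^2)^{1/\tau_d}\}.$$

**Theorem 4.** *Let $\psi=\tanh$, and fix $\alpha<1$, $K$ and $B$. Suppose $s^2\log(ep/s)\le n\le s^B$. Let $\mathcal R$ be the minimax risk, under the uniform design, over the networks in $\mathcal F_1(s,p,K)$ with $m_1$ hidden nodes. There is $C=C(\alpha,K,B)$ such that, for every $m_1\ge1$,*
$$\frac{s\min(m_1,\bar m)+s\log(ep/s)}{Cn}\le\mathcal R\le C\,\frac{s\min(m_1,\bar m)\log n+s\log(ep/s)}n.$$
*A single estimator attains the upper bound under every design.*

In this range, the minimax exponents on $m_1$ and $s$ are both one until the width reaches $\bar m\le(n/s^2)^{1/6}$. Further nodes change the risk by at most a logarithmic factor. As $n$ grows, $\bar m$ alternates between power growth and plateaus, one for each order of interaction. Kernel regression shows a similar staircase (Ghorbani et al., 2021).

## 5 Discussion

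With an analytic activation and few relevant features, a norm bound does most of the work of choosing an architecture. In the range of Theorem 3, unlimited width and depth leave an effective dimension of $n^{o(1)}$. At fixed depth, lasso bounds on the upper layers lower the constant in its exponent without changing its form.

Three questions remain. Our lower bounds do not match the upper bounds when $s$ is only polylogarithmic in $n$. We have not found the analogue of Theorem 4 for deep networks or for the pure group lasso. Finally, we do not know whether an efficient algorithm can attain these rates.

## A Proofs

### A.1 Proof of Theorem 1

For part (a), we show that all nodes of a layer lie close to one low-dimensional space of functions. We then keep a spanning set of nodes and count parameters. For part (b), we construct many orthogonal interactions.

In part (a) we may take $K=s^B$. Implicit constants do not depend on $s$, $A$ or the network. Since $s\ge2$, every constant is $s^{O(1)}$.

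Let $\delta_{a,k}$ be the Euclidean norm of row $k$ of $\theta_a$. The constraints give $\sum_k\delta_{a,k}^2\le K^2$ and
$$\#\{k:\delta_{a,k}>\delta\}\le s^{O(1)}\delta^{-r_a}.\tag{2}$$
Nodes with $\delta_{a,k}=0$ are constant. For the others, define the *input* $u_{a,k}=\theta_{a,k,\cdot}z_{a-1}/\delta_{a,k}$ and the *normalized node*
$$h_{a,k}=\Psi(t_{a,k},\delta_{a,k},u_{a,k}),\qquad\Psi(t,\delta,u)=u\int_0^1\psi'(t+y\delta u)\,dy.$$
Then $z_{a,k}=\psi(t_{a,k})+\delta_{a,k}h_{a,k}$. By Cauchy–Schwarz, every unit vector $v$ satisfies
$$v^\top z_a=b_0+\sum_kb_kh_{a,k},\qquad|b_0|\le cK,\qquad\sum_k|b_k|\le K.\tag{3}$$
Also $\|z_a\|_2\le cK(\|z_{a-1}\|_2+1)$, so all inputs are bounded by $s^{O(1)}$. If $c\delta|u|<1$, Condition 1 gives
$$\Psi(t,\delta,u)=\sum_{i\ge1}\frac{\psi^{(i)}(t)}{i!}\delta^{i-1}u^i.\tag{4}$$

**Lemma 1 (Expansion of a small node).** *Let $u=\sum_{j\ge1}u_j$ with $\|u_j\|_\infty\le Ms^{-j}$, and let $\delta\le s^{-\nu}/(cM)$. Suppose $\zeta\in(0,1)$ satisfies $2^{-\zeta\nu}\le\zeta/4$. Expand (4) into multiples of $u_{j_1}\cdots u_{j_i}$, and give the tuple $J=(j_1,\dots,j_i)$ the weight $w(J)=(i-1)\nu+\sum_lj_l$. Then the supremum norms of the terms with $w(J)>W$ sum to at most $(4cM/\zeta)s^{-(1-\zeta)W}$.*

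*Proof.* We have $c\delta\|u\|_\infty\le s^{-\nu}<1$, and the term indexed by $J$ is bounded by $cMs^{-w(J)}$. Since $\sum_{j\ge1}s^{-\zeta j}\le2/\zeta$,
$$\sum_Js^{-\zeta w(J)}\le\sum_{i\ge1}(2/\zeta)^i(\zeta/4)^{i-1}=4/\zeta.$$
Now use $s^{-w}\le s^{-(1-\zeta)W}s^{-\zeta w}$ for $w>W$. ∎

**Lemma 2 (Dimension of a layer).** *For each network in $\mathcal F$ and each $a\le L$, all the $h_{a,k}$ lie uniformly within $s^{-A}$ of one linear space of dimension at most $D_a(A)=s^{(1+o(1))\Phi_a(A)}$. The $o(1)$ is uniform over $s\ge2$ and over networks.*

*Proof.* We use induction on $a$. For $a=1$, put $\nu=\sqrt{A/r_1}$. By (2), at most $s^{r_1\nu+O(1)}$ nodes have $\delta_{1,k}>s^{-\nu}/(c\sqrt s)$. We include these in the space. For the other nodes, $|u_{1,k}|\le\sqrt s$, so the $i$th term of (4) is at most $c\sqrt s\,s^{-(i-1)\nu}$. For large $A$, they are within $s^{-A}$ of polynomials of degree $\lceil A/\nu\rceil+1$. These polynomials form a space of dimension at most $s^{A/\nu+O(1)}$. Since $r_1\nu=A/\nu=\Phi_1(A)$, the claim follows.

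Assume the claim for layer $a$, and fix $\zeta\in(0,1/3)$. By (3), for each integer $j\ge1$, every input $u$ of layer $a+1$ has an approximation $\pi_j$ with error at most $Ks^{-j}$ in a common space of dimension at most $D_a(j)+1$. Put $\pi_0=0$ and $u_j=\pi_j-\pi_{j-1}$. Then $u=\sum_ju_j$ and $\|u_j\|_\infty\le Ms^{-j}$ with $M=s^{O(1)}$. Moreover, $u_j$ lies in a space $E_j$ that is common to all nodes of layer $a+1$, with
$$\log_s\dim E_j\le(1+\zeta)\Phi_a(j)+C_\zeta.$$
For small $j$, we obtain this by using the space from a fixed larger accuracy.

Write $\rho=r_1\cdots r_a$. Define $d$ by $A=(a+1)\rho r_{a+1}d^{a+2}$, and put $\nu=\rho d^{a+1}$. Then $\nu=o(A)$ and
$$r_{a+1}\nu=\frac A{(a+1)d}=\Phi_{a+1}(A).\tag{5}$$
The weighted arithmetic–geometric mean inequality gives
$$\Phi_a(j)=(\rho d^a)^{\frac1{a+1}}\Big(\frac j{ad}\Big)^{\frac a{a+1}}\le\frac{\nu+j}{(a+1)d}.\tag{6}$$

By (2) and (5), at most $s^{\Phi_{a+1}(A)+O(1)}$ nodes have $\delta_{a+1,k}>s^{-\nu}/(cM)$. We include these in the space. To the others, apply Lemma 1 with $W=(1+3\zeta)A$. Since $(1-\zeta)W\ge(1+\zeta)A$, the discarded terms total at most $s^{-A}$ for large $A$.

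A retained tuple has length $i\le W/\nu+1=O(d)$ and entries at most $W$. Hence there are at most $s^{O(d\log d)}$ retained tuples. The term of each lies in the span of the products from $E_{j_1}\cdots E_{j_i}$. By (6), the base-$s$ logarithm of the dimension of this span is at most
$$(1+\zeta)\frac{W+\nu}{(a+1)d}+C_\zeta O(d).$$
Now $\Phi_{a+1}(A)\asymp d^{a+1}$ with $a\ge1$, so terms of order $d\log d$ are negligible. By (5), the total dimension is at most $s^{\{(1+\zeta)(1+3\zeta)+o(1)\}\Phi_{a+1}(A)}$. Finally, $\zeta$ was arbitrary. ∎

The next lemma is the standard maximal-volume argument for barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 3.** *Suppose finitely many functions $h_k$ lie uniformly within $\eta$ of a space of dimension $D$. Then there are a set $I$ of at most $D$ indices and coefficients $|\gamma_{kl}|\le1$ such that $\|h_k-\sum_{l\in I}\gamma_{kl}h_l\|_\infty\le(D+1)\eta$ for all $k$.*

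*Proof.* Among the approximations of the $h_k$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every approximation has coordinates in $[-1,1]$ in this basis. Replace each approximation by its function. ∎

*Proof of Theorem 1(a).* Fix $\zeta>0$ and put $A'=(1+\zeta)A$. Write $D_0=s$, $D_a=D_a(A')$ and $D=\max_aD_a=s^{o(A)}$. By Lemmas 2 and 3, select at most $D_a$ spanning nodes in layer $a$.

By (3), every $v^\top z_a$ with $\|v\|_2=1$ is within $K(D+1)s^{-A'}$ of an affine function of the selected normalized nodes. The coefficients of this affine function are bounded by $cK$. Make this replacement in the input of each selected node and in the output. The result is an ordinary network with widths at most $D_a$.

Let $\Delta_a$ be the largest error in a selected normalized node of layer $a$. Since $\Psi$ is $c$-Lipschitz in $u$,
$$\Delta_1=0,\qquad\Delta_{a+1}\le cK\{D\Delta_a+(D+1)s^{-A'}\}.$$
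The output error is therefore at most $(cKD)^{O(1)}s^{-A'}$, which is below $s^{-A}/2$ for large $A$.

The new network is specified by the $t$, $\delta$ and affine coefficients of its nodes and by the output coefficients. Since $\Phi_a=o(\Phi_L)$ for $a<L$, their number is
$$P=O\Big(\sum_{a\le L}D_aD_{a-1}\Big)=s^{(1+o(1))\Phi_L(A')}.$$
All are bounded by $s^{O(1)}$. We have $|\Psi|\le c|u|$, $|\partial_t\Psi|\le2c^2|u|$ and $|\partial_\delta\Psi|\le c^2u^2$. Hence the network is Lipschitz in these parameters with constant $(cKD)^{O(1)}$. A grid with $s^{O(A)}$ values per parameter therefore gives an $s^{-A}$-cover of $\mathcal F$, and $H\le O(PA\log s)$. Let $\zeta\downarrow0$. ∎

For the lower bound, we need interactions that are exactly orthogonal, since there are too many of them for approximate orthogonality to suffice. Sign symmetry provides this.

**Lemma 4 (Orthogonal interactions).** *Let $d_1,\dots,d_L$ be admissible, with $q_0=1$, $q_a=d_1\cdots d_a$ and $q_L\le s$. Let $\delta_a>0$ satisfy $2(d_a+1)!\,c^{2d_a+1}d_a\delta_a\le1$. There are $L$ hidden layers with zero intercepts and*
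$$\|\theta_a\|_r\le4^{d_a}s^{q_a/r}\delta_a\qquad(r\ge1),$$
*and a space $V$ of dimension $\binom s{q_L}$, such that every $f\in V$ is computed by output weights with*
$$\|\theta_{L+1}\|_2\le\Gamma\|f\|_U,\qquad\Gamma=3^{q_L/2}\prod_{a=1}^L(2c/\delta_a)^{q_L/q_{a-1}}.$$

*Proof.* Put $g_{\{j\}}=x_j$. Split each $T\subseteq\{1,\dots,s\}$ of size $q_a$ into $d_a$ consecutive blocks $T_i$ of size $q_{a-1}$, and define
$$g_T=2^{-d_a}\sum_{\sigma\in\{\pm1\}^{d_a}}\sigma_1\cdots\sigma_{d_a}\,\psi\Big(\delta_a\sum_i\sigma_ig_{T_i}\Big).$$
Layer $a$ has one node for each pair $(T,\sigma)$, hence at most $2^{d_a}s^{q_a}$ nodes. Each has incoming $\ell_1$ norm at most $d_a\delta_a$. This gives the bound on $\theta_a$. By induction, $|g_T|\le cd_a\delta_a\le1$.

Let the $U_i$ be independent and uniform on $[-1,1]$. Applying $\{G(y)-G(-y)\}/2=y\,\mathbb EG'(U_iy)$ in each variable gives
$$g_T=\delta_a^{d_a}\Big(\prod_ig_{T_i}\Big)\,\mathbb E\,\psi^{(d_a)}\Big(\delta_a\sum_iU_ig_{T_i}\Big).\tag{7}$$
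The expectation differs from $\psi^{(d_a)}(0)$ by at most $(d_a+1)!\,c^{d_a+1}d_a\delta_a\le c^{-d_a}/2$. Hence $|g_T|\ge(\delta_a/2c)^{d_a}\prod_i|g_{T_i}|$. Iterating and using $\mathbb Ex_j^2=1/3$ gives $\|g_T\|_U\ge1/\Gamma$ when $|T|=q_L$.

The function $g_T$ depends only on the features in $T$. By induction it is odd in each of them, because changing the sign of $g_{T_i}$ amounts to substituting $-\sigma_i$ for $\sigma_i$. Thus distinct $g_T$ are orthogonal. Let $V$ be the span of those with $|T|=q_L$. The function $f=\sum_Tb_Tg_T$ has output weights of norm at most $\|b\|_2\le\Gamma\|f\|_U$. ∎

*Proof of Theorem 1(b).* The assumptions imply $s\to\infty$. Fix $\zeta\in(0,1)$, put $\rho=r_1\cdots r_L$, and define $d$ by $L\rho d^{L+1}=(1-\zeta)A$. Choose admissible $d_a=r_ad+O(1)$. Then
$$q_L\sim\rho d^L=\Phi_L((1-\zeta)A)=s^{o(1)}.$$
Take $\delta_a=4^{-d_a}s^{-q_a/r_a-B-1}$. Lemma 4 applies, because $\delta_a\le s^{-d_a/2}$ and $d_a=s^{o(1)}$. It gives $\|\theta_a\|_{r_a}\le K/s$, which also implies (1). Furthermore,
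$$\log_s\Gamma=q_L\Big\{\sum_ad_a/r_a+o(d)\Big\}=(1-\zeta+o(1))A.$$
So $2s^{-A}\Gamma\le K$ eventually, and $\mathcal F$ contains the required ball in $V$. Its dimension is at least $(s/q_L)^{q_L}=s^{(1-o(1))q_L}$. Let $\zeta\downarrow0$.

By comparison of volumes, this ball has $s^{-A}$-entropy at least $(\dim V)\log2$. Together with part (a), this gives the asymptotic formula. ∎

*Proof of Corollary 1.* If the claim fails, there is a sequence with $A\to\infty$ and $s\ge e^A$ along which
$$H(s^{-(A-1)},\mathcal F_{L+1}(s,s,1),\|\cdot\|_U)\le H(s^{-A},\mathcal F_L(s,s,s^B),\|\cdot\|_\infty).$$
This contradicts Theorem 1, because $\Phi_{L+1}(A-1)/\Phi_L(A)\to\infty$. ∎

### A.2 Proof of Theorem 2

We now use induction on the accuracy instead of the layer, and we prune in a way that does not amplify errors. Constants do not depend on the depth.

We have $\sum_a\|\theta_a\|_2^2\le2K^2$. Hence, for any set $I$ of $i$ layers,
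$$\prod_{a\in I}3c\|\theta_a\|_2\le(18c^2K^2/i)^{i/2},\tag{8}$$
and the right side is summable in $i$. Since $\|\theta_1x\|_2\le K$, it follows that $\|z_a\|_2\le C$ for $a\ge1$ and that $|f|\le C$. It also follows that networks with $L>CA\log s$ are within $s^{-A}/2$ of a constant. We may therefore assume $L\le CA\log s$.

Index the nodes of all layers by $k$. Let $\bar h_k=h_k-\psi'(t_k)u_k$ be the nonlinear part of node $k$, so that
$$z_k=\psi(t_k)+\delta_k\{\psi'(t_k)u_k+\bar h_k\}.\tag{9}$$
Substitute (9) into itself, layer by layer, and use (8). This shows that every input, and also the output, has the form
$$b_0+b^\top x+\sum_k\beta_k\bar h_k,\qquad|b_0|+\|b\|_2+\sum_k|\beta_k|\le C,\tag{10}$$
where the sum runs over nodes of earlier layers.

**Lemma 5.** *For an integer $A\ge1$, let $D(A)$ be the least dimension of a space that contains the affine functions and approximates every $\bar h_k$ uniformly to within $s^{-A}$. There is a constant $C_1$ such that $\log_s\{2D(A)\}\le\phi(A)$, where $\phi(y)=C_1y/\log(y+8)$.*

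*Proof.* We have $|\bar h_k|\le c^2\delta_ku_k^2$ and $\sum_k\delta_k^2\le2K^2$. So at most $s^{2A+O(1)}$ of the $\bar h_k$ have norm above $s^{-A}$. For any fixed $A_1$, this proves the claim for $A\le A_1$ when $C_1$ is large. We prove the induction step for $A>A_1$, with $A_1$ independent of $C_1\ge20$.

Put $\lambda=\log A$ and $\nu=8A/\lambda$. By (10), as in Lemma 2, each input is a sum $\sum_ju_j$ with $\|u_j\|_\infty\le Ms^{-j}$ and $M=s^{O(1)}$. Here $u_j$ lies in a common space of dimension at most $2D(j)$.

Include in the new space the affine functions and the at most $s^{2\nu+O(1)}$ functions $\bar h_k$ with $\delta_k>s^{-\nu}/(cM)$. To the other nodes, apply Lemma 1 with $\zeta=2/\lambda$ and $W=A+\nu/2$. For large $A$ we have $(1-\zeta)W\ge A+\nu/8$, so the discarded terms total at most $s^{-A}$.

Only tuples of length $i\ge2$ occur in $\bar h_k$. A retained tuple therefore satisfies
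$$\sum_lj_l\le A-(i-\tfrac32)\nu\le A(1-2i/\lambda).$$
In particular, $i\le\lambda/2$ and each $j_l<A$. Let $y=\max(1/2,\,1-2i/\lambda)$. The function $\phi$ is increasing and concave. By the induction hypothesis, the base-$s$ logarithm of the dimension needed for this tuple is at most
$$\sum_l\phi(j_l)\le i\,\phi(yA/i)\le\frac{C_1yA}{\lambda-\log2i}\le\frac{C_1A}\lambda\Big(1-\frac2\lambda\Big).$$
The last inequality uses $2i-\log2i\ge2$ when $y>1/2$, and holds for large $\lambda$ when $y=1/2$.

There are at most $s^{O(\lambda^2)}$ retained tuples, and $\lambda^2=o(A/\lambda^2)$. Adding all the dimensions gives $\log_s\{2D(A)\}\le(C_1A/\lambda)(1-1/\lambda)\le\phi(A)$. ∎

*Proof of the upper bound.* Put $D=D(2\lceil A\rceil)\le s^{O(A/\log A)}$, and let $M=s^{O(1)}$ bound all inputs. In the formula for $\bar h_k$, clip the input to $[-M,M]$. This does not change the network. As a function of its input, $\bar h_k$ then has Lipschitz constant at most $\min(2c,\,2c^2M\delta_k)$.

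Call a node *small* if $2c^2M\delta_k\le1/D$. Retain all other nodes, of which there are $(sD)^{O(1)}$. In each layer, use Lemma 3 to retain at most $D$ small nodes. In (9), replace the $\bar h_k$ of every other small node by the corresponding combination of retained ones, and keep all linear terms.

Let $\Delta_a$ be the largest Euclidean error in $z_a$. Each combination has at most $D$ terms, each with Lipschitz constant at most $1/D$. Hence
$$\Delta_0=0,\qquad\Delta_a\le\|\theta_a\|_2\{3c\Delta_{a-1}+(D+1)s^{-2A}\}.$$
By (8), the output error is at most $C(D+1)s^{-2A}\le s^{-A}/2$.

By (10), the output and the input of each retained node are now affine in $x$ and in earlier retained $\bar h_k$, with coefficients bounded by $C$. The resulting function has $P=(sDA)^{O(1)}$ bounded parameters, and it is Lipschitz in them with constant $(CMP)^{O(L)}$. A grid gives $H\le(sDA)^{O(1)}\le s^{O(A/\log A)}$. ∎

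*Proof of the lower bound.* Here $s\ge A_0^2$ is large. Choose an admissible $d\in\{2,3\}$, and let $L$ be the largest integer with $14Ld^L\le A$. Apply Lemma 4 with every $d_a=d$ and $\delta_a=4^{-d}s^{-q_a-1}$.

Then $\|\theta_a\|_1\le1/s$, so the hidden weights have total norm at most $L/s\le K/2$. Also $2c/\delta_a\le s^{2q_a}$, which gives $\log_s\Gamma\le7Lq_L\le A/2$. Thus $2s^{-A}\Gamma\le K/2$, and $\mathcal F$ contains the required ball. Finally, $q_L\gtrsim A/\log A$ and $q_L\le\sqrt s$, so $\binom s{q_L}\ge s^{q_L/2}\ge s^{c_1A/\log A}$. ∎

### A.3 Proof of Theorem 3

We use a standard least squares argument with two nets. The second net lets us evaluate the entropy near $n^{-1/2}$, which is needed for the sharp constant.

**Lemma 6.** *Let $f^*$ and all members of $\mathcal G$ be bounded by $F\ge1$, and write $H(\epsilon)=H(\epsilon,\mathcal G,\|\cdot\|_\infty)$. For $\epsilon\ge1/n$, least squares over $\mathcal G$ satisfies*
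$$\mathbb E\|\hat f-f^*\|_{\mathbb P}^2\le C\Big[\inf_{f\in\mathcal G}\|f-f^*\|_{\mathbb P}^2+F^2\frac{1+H(\epsilon)}n+\epsilon^2\{1+H(1/n)\}\Big].$$

*Proof.* Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. For each $f\in\mathcal G$, the definition of $\hat f$ gives
$$\mathbb E\|\hat f-f^*\|_n^2\le\|f-f^*\|_{\mathbb P}^2+2\mathbb E\langle\xi,\hat f-f^*\rangle_n+1/n.$$
Let $\hat g$ be the point nearest to $\hat f$ in a minimal $\epsilon$-net, clipped to $[-F,F]$. Passing through a $1/n$-net and using the Gaussian maximal inequality,
$$\mathbb E\langle\xi,\hat f-\hat g\rangle_n\le4\epsilon\sqrt{H(1/n)/n}+1/n.$$
For $h=g-f^*$ with $g$ in the $\epsilon$-net, consider the variables
$$\frac n8\Big\{2\langle\xi,h\rangle_n-\frac14\|h\|_n^2\Big\}\qquad\text{and}\qquad\frac n{8F^2}\big\{\|h\|_{\mathbb P}^2-2\|h\|_n^2\big\}.$$
Each has exponential moment at most one. For the second, use $e^{-z}\le1-z/2$ on $[0,1]$. Each therefore has expected maximum over the net at most $H(\epsilon)$.

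The first maximum, together with $\|\hat g-f^*\|_n^2\le2\|\hat f-f^*\|_n^2+2\epsilon^2$, gives the stated bound in the empirical norm. The second transfers it to $\|\cdot\|_{\mathbb P}$. ∎

*Proof of Theorem 3(a).* The networks are bounded by a constant, because $\|\theta_1x\|_2\le K$. Taking a union over supports adds at most $s\log(ep/s)$ to the entropy.

For $\mathcal F_\infty$, apply Theorem 2 and Lemma 6 with $\epsilon=1/n$. For $\mathcal F_L$, take $\epsilon=n^{-1/2-\zeta}$ with $\zeta\in(0,1/2)$. By Theorem 1, $H(1/n)\le n^{o(1)}+s\log(ep/s)$, so the last term in Lemma 6 is $O(s\log(ep/s)/n)$. Bound $H(\epsilon)$ by Theorem 1 with $A=(1/2+\zeta)\log n/\log s$, and let $\zeta\downarrow0$. ∎

For the lower bounds we use Assouad's lemma (van der Vaart, 1998, Lemma 24.3) in the following form. Let $\operatorname{Ham}$ denote Hamming distance. If functions $f_\omega$, $\omega\in\{0,1\}^N$, satisfy
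$$c_0\operatorname{Ham}(\omega,\omega')\le n\|f_\omega-f_{\omega'}\|_U^2\le\operatorname{Ham}(\omega,\omega'),\tag{11}$$
then the minimax risk over them is at least $c_0N/(16n)$. This holds because neighboring hypotheses have Kullback–Leibler divergence at most $1/2$.

*Proof of Theorem 3(b).* Fix $\zeta\in(0,1)$ and put $A=(1-\zeta)\log n/(2\log s)$. Then $A\to\infty$ and $\log A=o(\log s)$. By Theorem 1 or 2, $\mathcal F$ contains a ball of radius $2n^{-(1-\zeta)/2}$ in a space of the dimension $N=n^{o(1)}$ given there. For an orthonormal basis $g_1,\dots,g_N$, the functions $n^{-1/2}\sum_i\omega_ig_i$ lie in this ball and satisfy (11) with $c_0=1$. This gives the term $N^-/n$, on letting $\zeta\downarrow0$ in the case of $\mathcal F_L$.

For the other term, use one node per layer, zero intercepts and upper weights equal to $K$. For $\mathcal F_\infty$, use one hidden layer. The network is $f_w(x)=G(w^\top x)$ with $G'(0)\ne0$. Hence $\|f_w-f_{w'}\|_U\asymp\|w-w'\|_2$ on a small fixed $\ell_1$ ball.

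We now use the standard sparse packing, as in Raskutti et al. (2011). There is a set of $s$-sparse vectors in $\{0,\pm1\}^p$ with log-cardinality of order $s\log(ep/s)$ and pairwise squared distances of order $s$. Multiply these vectors by $c'\sqrt{\log(ep/s)/n}$ for a small constant $c'$. They then lie in the $\ell_1$ ball, because $s^2\log(ep/s)\le n$. Their pairwise Kullback–Leibler divergences are at most a small multiple of the log-cardinality. Fano's method (Tsybakov, 2009, Theorem 2.5) gives a lower bound of order $s\log(ep/s)/n$. ∎

### A.4 Proof of Theorem 4

Write $f=t_0+\sum_k\beta_k\tanh(w_k^\top x+t_k)$, where $\sum_k\|w_k\|_1\le K'=K/(1-\alpha)$. Put $Q=n/s^2\ge1$. Let $d_0$ be the least $d\ge2$ with $Q^{1/\tau_d}\le s^{d-1}$. Then $d_0\le B+2$, and the maximum defining $\bar m$ is attained at some $d\le d_0$. The minimality of $d_0$ gives
$$\bar m\ge\max\{Q^{1/\tau_{d_0}},\,s^{d_0-2}\}.\tag{12}$$

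*Upper bound.* For each support, we build a finite set of bounded functions that does not depend on the design. Put $N=\lceil(1+4K')\bar m\rceil$. If $m_1\le N$, discretizing the parameters gives a $1/n$-net of log-size $O(m_1s\log n)$, which suffices.

Otherwise, order the nodes by decreasing $\|w_k\|_1$ and discretize the first $N$ in the same way. The remaining nodes have $\|w_k\|_1\le K'/N\le1/4$. Expand them in powers of $w_k^\top x$. In degree $i\ge1$, the monomial coefficients of their sum have $\ell_1$ norm at most
$$2^i\sum_{k>N}|\beta_k|\|w_k\|_1^i\le K\sqrt N\,(2K'/N)^i.$$
If $d_0$ is even, then $|\tanh^{(d_0)}(t)|\le C|t|$ and $\sum_k|\beta_kt_k|\le K^2$. The bound in degree $d_0$ then improves to $CN^{-d_0}$. For either parity, the terms of degree at least $d_0$ have total coefficient norm at most $\varrho=CN^{1-\tau_{d_0}/2}$.

By (12), the terms of degree below $d_0$ have at most $2s^{d_0-1}\le2Ns$ coefficients. Their $\ell_1$ norm is bounded, and we discretize them. The terms of degree above $C\log n$ total at most $1/n$, and we drop them.

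For the remaining terms, use Maurey's sampling argument (Pisier, 1981). Under any design, their sum is within squared $L_2$ distance $\varrho^2/l$ of $\varrho/l$ times a sum of $l$ terms, each zero or a signed monomial. Take $l=\lceil Ns/\log n\rceil$. Since $N^{\tau_{d_0}}\ge Q$, the squared error is $O(Ns\log n/n)$. The logarithm of the number of such sums is $O(l\log^2n)=O(Ns\log n)$.

Take the union over supports and apply Lemma 6, with $\epsilon=1/n$, to the resulting finite set.

*Lower bound.* The argument for the term $s\log(ep/s)/n$ in Section A.3 applies here. It suffices when $\min(m_1,\bar m)$ is bounded, and in particular when $s$ is bounded. Otherwise, let $d\le d_0$ attain the maximum in $\bar m$, and put $s'=\lfloor s/2\rfloor$. Choose $N\asymp\min(m_1,\bar m)$ with
$$2^dN\le m_1,\qquad N\le\binom{s'}{d-1},\qquad N^{\tau_d}\le Q.$$
Pick $N$ sets $T=\{j_1,\dots,j_{d-1}\}\subseteq\{1,\dots,s'\}$. For $\omega\in\{0,1\}^{Ns'}$, put $v_T=s^{-1}\sum_{j\le s'}\omega_{T,j}x_{s'+j}$. Define $f_\omega=b\sum_Tg_T$, where
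$$g_T=2^{-d}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\tanh\Big\{t+\delta\Big(\sum_{i<d}\sigma_ix_{j_i}+\sigma_dv_T\Big)\Big\}.$$
Take $t=0$ for odd $d$ and $t=c'/\sqrt N$ for even $d$. Take $\delta=c'/(2dN)$ and $b\le c'/\sqrt N$. For a small constant $c'$, these networks satisfy all the constraints.

On $[t-d\delta,\,t+d\delta]$, the function $\tanh^{(d)}$ has constant sign and magnitude of order $\mu$, where $\mu=1$ for odd $d$ and $\mu=N^{-1/2}$ for even $d$. As in (7), $\partial g_T/\partial v_T$ equals $\delta^d\prod_{j\in T}x_j$ times an average of $\tanh^{(d)}$ over this interval. Terms with different $T$ are orthogonal by sign symmetry. Therefore
$$\|f_\omega-f_{\omega'}\|_U^2\asymp b^2\delta^{2d}\mu^2s^{-2}\operatorname{Ham}(\omega,\omega').$$
At $b=c'/\sqrt N$, the coefficient on the right is of order $N^{-\tau_d}s^{-2}\ge1/n$. Decreasing $b$ if necessary gives (11) in dimension $Ns'$. The minimax risk is therefore at least of order $Ns/n$. ∎
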